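# An exactly unbiased confidence set for the slope of a bivariate linear relationship

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the normal errors-in-variables model with unknown error variances, the coverage of interval estimates of the slope varies with parameters that the data cannot identify. I show that this dependence can be controlled exactly. For $n\ge6$ and confidence levels of at least 90%, I construct a nonrandomized confidence set that is invariant to scaling and interchange of the coordinates and is unbiased in finite samples. Its coverage of a nonzero slope differs from the nominal level by a positive multiple of the product of the three variance components. When bounded, it is an interval strictly inside the range spanned by the direct and reverse regression intervals. It is essentially the only scale invariant set that contains the least squares bounds, has interval acceptance regions, and has nominal coverage whenever one variance vanishes. Its critical values lie on a curve generated recursively from a single point. Beyond a sample size that depends only on the level, the coverage guarantee holds for arbitrary true values, provided the errors are normal.

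## 1 Introduction

When two linearly related normal variables are observed with normal errors of unknown size, the slope is not identified (Reiersøl 1950). The most that unlimited data can reveal is that it lies between the two ordinary least squares (OLS) slopes (Gini 1921; Frisch 1934). Leonard (2011) converted the nonnegativity conditions behind these bounds into a posterior density. It is invariant to scaling and interchange of the coordinates, and it depends only on the sample correlation and the ratio of standard deviations.

Leonard also simulated the coverage of his intervals. At $n=100$, the nominal 90% interval covered the slope between 42% and 97% of the time, depending on how the error was divided between the coordinates. Bootstrap intervals around the usual point estimates did worse. These findings raise a question. Can a set with the same invariances, built from the same two statistics, have *exactly* nominal coverage when either variable is free of error, and no less in between? The strongest form of this demand is unbiasedness: slopes compatible with the population should be covered with at least the nominal probability, and all others with at most that probability.

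The existing methods that I know of are conservative or asymptotic. Moran (1956) observed that the slope can be tested although it cannot be identified. The simplest procedure takes the range spanned by the two OLS confidence intervals. Booth and Hall (1993) gave bootstrap bands for the collection of compatible lines. For general interval-identified parameters, Imbens and Manski (2004) and Stoye (2009) gave intervals with asymptotically correct coverage, using critical values between the one-sided and two-sided ones.

This article gives an exact answer. The construction is a three-sided relative of the recursion of Hodges and Lehmann (1954) for testing an interval hypothesis on a normal mean, which Brown, Hwang and Munk (1997) adapted to bioequivalence. Their recursions start from a known piece of the critical boundary. Here the three constraints close into a cycle, and the boundary must be found as a fixed point. To pass from exactness on the boundary to unbiasedness, I factor a Laplace transform, a device used for similar tests by Wijsman (1958) and Linnik (1968). The new ingredient at that step is that the remaining factor is the transform of a positive function.

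## 2 Formulation of the problem

The data are $n$ independent copies of
$$y_1=\xi+u_1,\qquad y_2=\beta_0+\beta\xi+u_2,$$
where $\xi,u_1,u_2$ are independent and normal, with variances $\tau^2,\sigma_1^2,\sigma_2^2$. The covariance matrix $\Sigma$ of $(y_1,y_2)$ is assumed nonsingular. Write $r$ for the sample correlation, $l$ for the sample standard deviation of $y_2$ divided by that of $y_1$, and $1-\alpha$ for the confidence level. Throughout,
$$k=n-2\ge4,\qquad 0<\alpha\le0.1 .$$

For any proposed slope $\beta\neq0$, put
$$v_0=\Sigma_{12}/\beta,\qquad v_1=\Sigma_{11}-\Sigma_{12}/\beta,\qquad v_2=\Sigma_{22}/\beta^2-\Sigma_{12}/\beta .$$
At the true slope these are $\tau^2$, $\sigma_1^2$ and $\sigma_2^2/\beta^2$. The slope $\beta$ is *compatible* with $\Sigma$ if all three are nonnegative. Their pairwise sums are positive, so at most one can be zero or negative. The slope $0$ is compatible if $\Sigma_{12}=0$.

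The three conditions play symmetric roles. Let $Y_1,Y_2$ be the centered data vectors, and form the triangle with vertices $0$, $Y_1$, $Y_2/\beta$, numbered $0,1,2$. Its shape depends only on $r$ and $\beta/l$. Let $A_i$ be the angle at vertex $i$, and $s_i$ the square of the opposite side. The Wishart density of $s=(s_0,s_1,s_2)$ is proportional to
$$h(s)\,e^{-\theta\cdot s},\qquad h=\Delta^{k/2-1},\qquad \theta_i=\frac{v_i}{2(v_0v_1+v_1v_2+v_2v_0)}. \tag{1}$$
Here $\Delta$ is four times the squared area, and $h=0$ outside the cone $\mathcal S$ of nondegenerate triangles. The estimate of $v_i$ is negative exactly when $A_i$ is obtuse. So the slopes between the two OLS estimates are those whose triangles are not obtuse.

Given the two sides at vertex $i$, say $s_j$ and $s_m$, the angle $A_i$ has density proportional to
$$\sin^{k-1}A\,\exp(2\theta_i\sqrt{s_js_m}\cos A). \tag{2}$$
When $v_i=0$, its distribution function is therefore
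$$G(A)=\kappa\int_0^A\sin^{k-1}t\,dt=\Pr(t_k>\sqrt k\cot A),$$
where $\kappa$ is the normalizing constant and $t_k$ is a Student variable. Define the two-sided and one-sided critical angles $\gamma<\delta<\pi/2$ by
$$G(\gamma)=\alpha/2,\qquad G(\delta)=\alpha .$$

## 3 The confidence set

Represent an obtuse triangle by its acute angles $(x,y)$, and write $z=x+y$. The shorter and longer sides at the angle $x$ have ratio
$$\rho=\sin y/\sin z .$$
Keep these two sides fixed, and open the angle between them from $x$ to $\pi-z'$, sweeping out probability $1-\alpha$ under $G$. The new triangle has acute angles $\Phi(x,y)=(x',y')$ given by
$$G(x)+G(z')=\alpha,\qquad x'+y'=z',\qquad \sin y'/\sin x'=\rho . \tag{3}$$
If the first triangle is on the boundary of an exact test, the second should be on it too.

Let $P_0=(\delta/2,\delta/2)$. Let $E$ be the set of points obtained from $P_0$ by repeated use of $\Phi$ and the reflection $\iota(x,y)=(y,x)$.

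**Theorem 1.** *The closure $\Gamma$ of $E$ is the graph of a continuous, strictly decreasing function $X$ from $[0,\gamma]$ onto itself, equal to its own inverse. The map $\Phi$ carries $\Gamma$ homeomorphically onto its lower half, $\Gamma\cap\{y\le x\}$. Along that half, $z$ increases strictly from $\gamma$ at $(\gamma,0)$ to $\delta$ at $P_0$. If $n$ is odd, there is no interval on which $X$ is $n-2$ times continuously differentiable.*

The confidence set $C$ excludes a slope $\beta\ne0$ when the two smallest angles of its triangle lie strictly below $\Gamma$. It excludes $0$ when $|r|>\cos\gamma$. Scaling a coordinate or interchanging the coordinates, with the matching change of slope, produces a similar triangle. Hence $C$ has both invariances.

The set has a simple form, derived in Appendix 3. Put $\omega=\arccos|r|$. If $|r|>\cos\gamma$, so that the correlation is significant, then
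$$C=\operatorname{sign}(r)\,[\,lq,\ l/q\,],\qquad q=|r|-t^*\sqrt{\frac{1-r^2}{k}},\qquad t^*=\sqrt k\cot\{\omega+X(\omega)\}. \tag{4}$$
These are the usual direct and reverse regression limits, with $t^*$ as the multiplier. By Theorem 1, $t^*$ is at least the one-sided Student critical value and strictly less than the two-sided one. If $\cos\delta<|r|\le\cos\gamma$, the set omits only an interval of slopes whose sign is opposite to that of $r$. If $|r|\le\cos\delta$, it is the whole line.

**Theorem 2.** *For every $\beta\ne0$ and nonsingular $\Sigma$,*
$$\Pr(\beta\in C)=1-\alpha+v_0v_1v_2\,\Lambda(\beta,\Sigma),\qquad\text{where }\Lambda(\beta,\Sigma)>0 .$$
*Thus $C$ is unbiased. Its coverage is exactly $1-\alpha$ when one component is zero, greater when all are positive, and smaller at every incompatible slope.*

At $\beta=0$, unbiasedness is the familiar property of the two-sided $t$ test.

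The irregularity of $X$ cannot be avoided by choosing another test of the same general form.

**Theorem 3.** *Fix $\beta\neq0$. Consider a nonrandomized test that depends only on the shape of the labelled triangle and satisfies these conditions:*

1. *It retains every triangle that is not obtuse.*
2. *With any two sides fixed, the retained values of the included angle form an interval.*
3. *It rejects with probability $\alpha$ whenever some $v_i=0$.*

*Then it agrees with the test defining $C$, except possibly on $\Gamma$.*

Condition 2 holds for any acceptance region that is convex in the sample covariance matrix. Interchange invariance is a conclusion of the theorem, not an assumption.

Little power is given up relative to any other unbiased procedure.

**Theorem 4.** *Let $\beta\ne0$ be incompatible, with $v_i<0$, and put $\Pi=\Pr(A_i>\pi-\delta)$. No unbiased confidence set, randomized or not, excludes $\beta$ with probability greater than $\Pi$. The set $C$ excludes it with probability at least $\Pi/2$, and at least*
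$$\Pi-\mathrm E\,\frac1{1+(1+\rho_i^2)^{k/2}},$$
*where $\rho_i\le1$ is the ratio of the sides at vertex $i$.*

Since $\rho_i^2$ is a ratio of two scaled chi-square variables, the loss is exponentially small in $n$, uniformly on compact sets of $(\beta,\Sigma)$.

Finally, the guarantee survives when normality of the true values is dropped.

**Theorem 5.** *For each $\alpha\le0.1$ there is an $n_0(\alpha)$ with the following property. Let $n\ge n_0(\alpha)$, let the true values $\xi_1,\dots,\xi_n$ be any fixed numbers, and let the errors be as in Section 2. If the sample covariance matrix is almost surely nonsingular, then $C$ covers the true slope with probability at least $1-\alpha$.*

By conditioning, the same holds for true values with any joint distribution that is independent of the errors.

## 4 Examples

### 4.1 Computing the limits

The maps $\Phi$ and $\iota\Phi\iota$ send $\Gamma$ onto its two halves. Their compositions, applied to $P_0$, subdivide $\Gamma$ in a binary tree. A search through this tree gives upper and lower bounds that converge to $X(\omega)$. For small angles, $y'/x'\approx y/(x+y)$, which is the rule that generates the Farey fractions.

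For $n=6$ and $\alpha=0.05$, the first iterates of $\Phi$ are approximately
$$(0.38,0.38),\quad(0.48,0.25),\quad(0.52,0.19),\quad(0.55,0.15),$$
and they converge to $(0.62,0)$.

Iteration is often unnecessary. Appendix 2 shows that on $\Gamma$
$$\alpha-G(\max\{x,y\})\le G(z)\le\alpha . \tag{5}$$
Consequently $G(x+y)+G(\max\{x,y\})$, evaluated at the two smallest angles, is less than $\alpha$ only if $C$ excludes the slope. This sum of two Student tail areas gives a conservative finite-sample test in closed form, analogous to that of Imbens and Manski.

### 4.2 Two data sets

The table compares 95% intervals for two of Leonard's examples, computed from his rounded summary statistics. In both, (5) shows that the tail area at $t^*$ is within $0.0002$ of $0.05$.

| Data | $n$ | $r$ | $l$ | Posterior | Unbiased | Span of OLS intervals |
|---|---|---|---|---|---|---|
| Zellner's artificial data | 20 | 0.909 | 0.963 | (0.72, 1.24) | (0.71, 1.30) | (0.68, 1.37) |
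| Faber–Jackson relation | 40 | 0.67 | 3.6 | (1.8, 6.1) | (1.7, 7.8) | (1.5, 8.5) |

## 5 Discussion

The posterior intervals are shorter, but they have no positive lower bound on their coverage. Each is $l$ times a bounded interval determined by $r$. If $\tau^2=0$ and $\sigma_1\to\infty$, the distribution of $r$ stays fixed while $l\to0$, so coverage of any nonzero slope tends to zero. This is an instance of the phenomenon described by Gleser and Hwang (1987), and it explains why $C$ must sometimes be unbounded.

The results extend directly to a regression with $d$ additional error-free covariates. One projects out the covariates and replaces $n$ by $n-d$.

Some limitations remain. The restrictions $n\ge6$ and $\alpha\le0.1$ come from the inequalities of Appendix 1, and I do not claim they are sharp. I have not computed $n_0(\alpha)$ or determined the smoothness of $X$ for even $n$. Normality of the errors is used throughout.

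## Appendix 1: Inequalities for the null distribution

Let $R$ be the cosine of an angle with distribution $G$. It has density $\kappa(1-u^2)^{k/2-1}$, and $\kappa\le\sqrt{k/2\pi}$ because the gamma function is log-convex. Put
$$T(u)=\Pr(R>u),\qquad \mu(u)=\mathrm E(R\mid R>u),\qquad \mu_0=\mu(0),\qquad c=\cos\delta .$$
Direct integration gives
$$-\frac{T'(u)}{T(u)}=\frac{k\,\mu(u)}{1-u^2},\qquad \mu_0=\frac{2\kappa}{k}<\frac{0.8}{\sqrt k}. \tag{6}$$

For $u\ge0$, the conditional density of $W=(R-u)/(1-u)$ given $R>u$ is proportional to its value at $u=0$ times $\{1+u(1-w)/(1+w)\}^{k/2-1}$. This factor decreases in $w$, so $\mu(u)\le u+(1-u)\mu_0$. Integrating (6), and using $2\mu_0<1$,
$$2T(u)\ge(1-u^2)^{k/2}(1+u)^{-k\mu_0}\ge\Big(\frac{1-u^2}{1+2\mu_0u}\Big)^{k/2}. \tag{7}$$

The upper $\alpha$ point of $t_k$ exceeds the normal one, which exceeds $1.28$. Therefore
$$c\ge\frac{1.28}{\sqrt{k+1.28^2}}>\frac{1.07}{\sqrt k}. \tag{8}$$

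**Lemma 1.**

(a) *For angles in $[0,\pi/2]$, $A\le B$ implies $G(A)/G(B)\le(\sin A/\sin B)^k$. Also, $G(A)+G(B)\ge G(D)$ implies $\sin^kA+\sin^kB\ge\sin^kD$.*

(b) *If $0<z\le\delta$ and $M=2\cos(z/2)$, then $(M^k-1)\cos z\ge M(M+1)$.*

(c) *There is an absolute constant $\epsilon_0>0$ such that, if $0<\rho\le1$, $a>0$ and $a^2\ge1+2c\rho+\rho^2$, then*
$$(1+a^k)\,T(\rho/2)\ge e^{\epsilon_0\sqrt k\rho}.$$

*Proof.* (a) As a function of $\sin^kA$, $G$ vanishes at zero and has derivative proportional to $1/\cos A$. It is therefore convex and superadditive, which gives both statements.

(b) Here $M^2=2+2\cos z$, $\cos z\geq c$, and the right side is at most $6$.

- For $k\ge6$, use $M^k\ge2^{k/2}(1+\frac k2\cos z)$ and (8). The left side is at least $(2^{k/2}-1)/\sqrt k+2^{k/2-1}>6$.
- For $k=5$, (8) gives $\cos z>0.478$ and $M^5>15$, which suffices.
- For $k=4$, $T(u)=(2-3u+u^3)/4$ and $T(0.6)>0.1$. So $\cos z>0.6$ and $M>1.78$. These imply the equivalent inequality $(M+1/M)(M-1)\cos z\ge1$.

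(c) The power mean inequality gives $(1+a^k)/2\ge(1+c\rho+\rho^2/2)^{k/2}$. Also $(1+c\rho+\rho^2/2)(1-\rho^2/4)\ge1+3c\rho/4$. By (7),
$$(1+a^k)T(\rho/2)\ge\Big(\frac{1+3c\rho/4}{1+\mu_0\rho}\Big)^{k/2}.$$
Finally, $3c/4>0.802/\sqrt k$ and $\mu_0<0.8/\sqrt k$. ∎

## Appendix 2: The boundary curve

The map $\Phi$ is smooth on $\Omega=\{x\ge0,\ y>0,\ z\le\delta\}$ and sends it into $\Omega\cap\{y\le x\}$. It extends continuously to $(\gamma,0)$, which it fixes, and $\Phi(0,\gamma)=P_0$. Put
$$\lambda=\Big(\frac{\sin x}{\sin z'}\Big)^{k-1},\qquad a=\frac{\sin z'}{\sin x'}=\sqrt{1+2\rho\cos z'+\rho^2}.$$
Elementary trigonometry gives
$$\cot y=\frac{1-\rho\cos x}{\rho\sin x},\qquad \cot y'=\frac{1+\rho\cos z'}{\rho\sin z'}. \tag{9}$$

Differentiating (3) gives $dz'=-\lambda\,dx$ and
$$d\log\rho=(\cot y-\cot z)\,dy-\cot z\,dx=\cot y'\,dy'-\cot x'\,dx' . \tag{10}$$
Hence
$$-(\cot x'+\cot y')\,dx'=(\cot y-\cot z)\,dz-(\cot y-\lambda\cot y')\,dx, \tag{11}$$
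or equivalently
$$-(\cot x'+\cot y')\,dx'=(\cot y-\cot z)\,dy-(\cot z-\lambda\cot y')\,dx. \tag{12}$$

**Lemma 2.** *Let $(x,y)\in\Omega$.*

(a) *If $y\le x\le x'$, then $\lambda\cot y'<\cot y$.*

(b) *If $x\le y$, then $\lambda\cot y'<\cot z$.*

*Proof.* (a) Since $x<z'$, by (9) it suffices to prove
$$\frac{\sin^3x}{1-\rho\cos x}<\frac{\sin^3z'}{1+\rho\cos z'} .$$
From $y\le x$ we get $\sin z\ge2\cos x\sin y$, that is, $\rho\cos x\le1/2$. For $t\in[x,x']$ we therefore have $1-\rho\cos t\ge1/2$. We also have $\cos t\ge\cos x'\ge\sin y'\ge\rho\sin t$. It follows that $3\cos t\,(1-\rho\cos t)>\rho\sin^2t$, so $\sin^3t/(1-\rho\cos t)$ increases on $[x,x']$.

It remains to check the inequality with $x'$ in place of $x$. Put $b=\rho\cos x'\le1/2$. The triangle with sides $1,\rho,a$ gives $1+\rho\cos z'=a\cos y'=a(a-b)$. The inequality becomes $a^2(1-b)>a-b$, or $(a-1)\{a-b(a+1)\}>0$. This holds because $a>1$.

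(b) The case $x=0$ is trivial. Otherwise put $p=\sin x/\sin z$. By (9), the claim is
$$p\,(\sin z'/\sin x)^k\cos z>1/\rho+\cos z' .$$
Since $G(x)+G(z')=\alpha\ge G(z)$, Lemma 1(a) gives $(\sin z'/\sin x)^k\ge p^{-k}-1$. Since $x\le z/2\le y$, we have $p\le1/M\le\rho$, with $M=2\cos(z/2)$. The left side is thus at least $(M^{k-1}-1/M)\cos z$, and the right side is less than $M+1$. Apply Lemma 1(b). ∎

*Proof of Theorem 1.* Call an oriented Lipschitz arc *lower* if $y\le x$ and $dx\le0\le dz$ along it. Call it *upper* if $x\le y$ and $0\le dy\le-dx$. Reflection, with reversal of orientation, exchanges the two types.

**Existence.** Let $\mathcal K$ be the set of functions $V$ on $[0,\delta/2]$ with $V(0)=\gamma$, $V(\delta/2)=\delta/2$, and all difference quotients in $[-1,0]$. This set is convex and compact in the uniform norm. It is nonempty because convexity of $G$ on $[0,\pi/2]$ gives $\delta/2\le\gamma$.

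For $V\in\mathcal K$, let $L_0$ be the upper arc $y=V(x)$ running from $P_0$ to $(0,\gamma)$. Put $L_j=\Phi^jL_0$ and $P_j=\Phi^jP_0$. For $j\ge1$, the arc $L_j$ runs from $P_j$ to $P_{j-1}$.

I claim that each $L_j$ with $j\ge1$ is lower. The image of an arc with $dx\le0$ has $y'\le x'$ and $dz'\ge0$, so only $dx'\le0$ needs proof. For $L_1$ it follows from (12) and Lemma 2(b).

Suppose $L_j$ is lower, and let $(x,y)$ travel backward along it from $P_{j-1}$ to $P_j$. Throughout, $x\le x(P_j)$, while $(x',y')$ starts at $P_j$. Take the longest closed initial stretch, possibly a single point, on which $x'$ is nondecreasing. At its end, $x'\ge x(P_j)\ge x$. So the strict inequality of Lemma 2(a) holds there and, by continuity, nearby. By (11) the stretch can be prolonged unless it is already all of $L_j$. This proves the claim.

The sequences $x(P_j)$ and $z(P_j)$ are monotone, so $P_j$ converges, to a point with $x\geq\delta/2$. In the limit, (3) gives $\sin y\,(\sin z-\sin x)=0$ and $G(x)+G(z)=\alpha$. The limit is therefore $(\gamma,0)$. Together with this point, the arcs $L_1,L_2,\dots$ form a graph $x=\tilde V(y)$ with $\tilde V\in\mathcal K$.

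The map $V\mapsto\tilde V$ is continuous. Indeed, each $L_j$ depends continuously on $V$, and all later arcs lie in the rectangle with corners $P_j$ and $(\gamma,0)$, which does not depend on $V$. Schauder's theorem gives a fixed point.

For the rest of the proof, let $\Gamma$ denote the union of the corresponding lower arc and its reflection, oriented from $(\gamma,0)$ to $(0,\gamma)$. Then $\Phi$ maps $\Gamma$ onto its lower half, and the construction shows that
$$x\le x'\quad\text{on }\Gamma . \tag{13}$$

**Strict monotonicity.** Measure length along $\Gamma$ by $d\sigma=\max(|dx|,|dy|)$. By (10), $\rho$ increases strictly from $0$ to $1$, so $\Phi$ is injective on $\Gamma$. By (11)–(13) and Lemma 2, $dx'/d\sigma<0$ almost everywhere.

Thus $x$ is strictly decreasing on the lower half. By reflection, both coordinates are strictly monotone on all of $\Gamma$. Then (3) shows that $z'$ is strictly increasing, which is the assertion about $z$ on the lower half.

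Away from $(\gamma,0)$ we have $x'<\gamma\le z$, so $\sin y'=\rho\sin x'<\rho\sin z=\sin y$. Hence $y'<y$. On the lower half this gives $z'\le z$, so $G(x)+G(z)\ge\alpha$. That proves (5).

**Density of $E$.** Clearly $E\subset\Gamma$. By (10),
$$\cot y'\,d\sigma'\le d\log\rho\le\cot y\,d\sigma .$$
Since $y'<y$, the map $\Phi$ strictly shortens every nondegenerate subarc.

Suppose $E$ is not dense, and choose a longest open subarc that misses it. This arc misses $P_0$, so by symmetry we may take it in the lower half. Its preimage is longer and also misses $E$, a contradiction.

**Smoothness.** Let $(x,y)\to(0,\gamma)$ along $\Gamma$. Then $1-\rho\sim x\cot\gamma$, and $\delta-z'$ is asymptotic to a positive multiple of $x^k$. Also
$$\tan\frac{x'-y'}2=\frac{1-\rho}{1+\rho}\tan\frac{z'}2 .$$
So on both sides of $P_0$, $\delta-z$ is asymptotic to the same positive multiple of $|x-y|^k$. For odd $k$, $\Gamma$ is therefore not a $C^k$ curve at $P_0$.

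Near any point of $\Gamma$ other than its ends, $\Phi$ is an analytic diffeomorphism, being the composition $(x,y)\mapsto(x,\rho)\mapsto(z',\rho)\mapsto(x',y')$. So $\Gamma$ fails to be $C^k$ at every point of the dense set $E$. ∎

## Appendix 3: Coverage probability

Fix two sides of the triangle, with ratio $\rho\le1$, and let the included angle $A$ vary. Let $(x,y)$ be the point of $\Gamma$ with $\sin y/\sin z=\rho$. Then
$$\text{the triangle is retained if and only if }\ x\le A\le\pi-z' . \tag{14}$$

To see this, note that only obtuse triangles are excluded, and they arise in two ways.

- If $A>\pi/2$, both acute angles decrease as $A$ increases. They cross $\Gamma$ at $(x',y')$, when $A=\pi-z'$.
- If $\cos A>\rho$, one acute angle is $A$. The other has cotangent $(1-\rho\cos A)/(\rho\sin A)$ and increases with $A$. They cross $\Gamma$ when $A=x$.

Apply (14) at vertex $0$, where the angle is $\omega$ or $\pi-\omega$ and $\rho=\min(|\beta|/l,\ l/|\beta|)$. As $\rho$ goes from $0$ to $1$, $x$ falls from $\gamma$ to $0$ and $z'$ rises from $\gamma$ to $\delta$. This gives the three cases described in Section 3. In the first case, the critical ratio is $q=\sin X(\omega)/\sin\{\omega+X(\omega)\}$, which is (4).

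By (13) and Lemma 1(a), $G(x)/G(z')\le G(x')/G(z')\le a^{-k}$. Combining this with (3) and Lemma 1(c),
$$\frac{G(x)}\alpha\le\frac1{1+a^k}\le e^{-\epsilon_0\sqrt k\rho}\,T(\rho/2). \tag{15}$$

*Proof of Theorem 2.* Let $\phi$ be the indicator of exclusion, and put $f=(\alpha-\phi)h$. By (2), (3) and (14), $f$ has integral zero along every line parallel to a coordinate axis.

Let $F_i(s)$ be the integral of $f$ in the $i$th coordinate from $-\infty$ to $s_i$. Let $F(s)$ be the integral of $f$ over the octant $\{\tilde s\le s\}$. Each $F_i$ vanishes outside $\mathcal S$.

Suppose $s\in\mathcal S$ has largest coordinate $s_i$. Write $A=A_i$, and let $\rho$ be the ratio of the other two sides. That $s_i$ is largest means $\cos A\le\rho/2$, so (15) gives $G(x)<\alpha G(A)$. In particular $A>x$. With $N=\int h\,ds_i$, which is proportional to $(s_js_m)^{(k-1)/2}$, we get
$$F_i=\begin{cases}N\{\alpha G(A)-G(x)\},&A\le\pi-z',\\ N(1-\alpha)\{1-G(A)\},&A>\pi-z'.\end{cases} \tag{16}$$
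Both expressions are positive.

Now take any $s$, with largest coordinate $s_i$. Then
$$F(s)=\iint_{\tilde s_j\le s_j,\ \tilde s_m\le s_m}F_i(s_i,\tilde s_j,\tilde s_m)\,d\tilde s_j\,d\tilde s_m . \tag{17}$$
Coordinate $i$ remains largest throughout the region of integration. If $s\notin\mathcal S$, the whole region lies outside $\mathcal S$. Hence $F>0$ on $\mathcal S$ and $F=0$ elsewhere.

The function $F$ is homogeneous of degree $k+1$, and $\partial_0\partial_1\partial_2F=f$ in the sense of distributions. Because $\Sigma$ is positive definite, $e^{-\theta\cdot s}$ decays exponentially on $\mathcal S$, even if one $\theta_i$ is negative. Integration by parts gives
$$\int f\,e^{-\theta\cdot s}\,ds=\theta_0\theta_1\theta_2\int F\,e^{-\theta\cdot s}\,ds .$$
By (1), the left side is a positive multiple of $\Pr(\beta\in C)-(1-\alpha)$, and each $\theta_i$ is a positive multiple of $v_i$. ∎

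## Appendix 4: Uniqueness and power

When $v_i=0$, the pair $(s_j,s_m)$ is complete and sufficient in the family (1). So a test has rejection probability $\alpha$ throughout that face if and only if its conditional rejection probability, given $(s_j,s_m)$, is $\alpha$ almost everywhere (Lehmann and Romano 2005, Section 4.3).

*Proof of Theorem 3.* For each ordering $(i,j,m)$ of the vertices, scale side $i$ to length one, and let $p_1,p_2$ be the lengths of sides $j,m$. Let $D_{ijm}$ consist of the positive pairs $(p_1,p_2)$ that either satisfy $p_1+p_2\le1$ or give a rejected triangle obtuse at $i$.

By conditions 1 and 2, $D_{ijm}$ is preserved when either coordinate decreases. Its boundary in the open quadrant therefore meets each ray from the origin in exactly one point, which varies continuously with the ray.

Fix sides $i$ and $m$, with lengths $1$ and $\rho<1$. Let $x_*(\rho)$ and $\pi-z_*(\rho)$ be the ends of the interval of retained angles at $j$. The function $z_*$ is determined by the boundary of $D_{jim}$ on the ray $p_2/p_1=\rho$, so it is continuous. The function $x_*$ is determined, through the law of cosines, by
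$$p_*(\rho)=\sup\{p:(p,\rho)\in D_{ijm}\},$$
which is monotone.

Condition 3 gives $G(x_*)+G(z_*)=\alpha$ for almost every $\rho$. A monotone function on an open interval that agrees almost everywhere with a continuous function agrees with it everywhere. So $p_*$ is continuous, its graph is the boundary of $D_{ijm}$, and the identity holds for all $\rho<1$.

Now describe triangles by their acute angles. The identity says that $\Phi$ carries points of the boundary of $D_{ijm}$ to the boundary of $D_{jim}$. The reflection $\iota$ carries them to the boundary of $D_{imj}$.

Condition 1 gives $\cos x_*\ge\rho$. As $\rho\to1$, it follows that $x_*\to0$ and $z_*\to\delta$. Thus $P_0$ lies on all six boundaries. So does $E$, and by closure so does $\Gamma$, apart from its ends. Since $\Gamma$ already meets every ray, each boundary coincides with it. ∎

*Proof of Theorem 4.* By continuity, an unbiased set excludes $\beta$ with probability $\alpha$ whenever $v_i=0$. This remains true conditionally on $s_j$, $s_m$ and the sample means, which together are complete and sufficient on that face.

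For $\theta_i<0$, the density (2) has an increasing ratio to $G'$. The Neyman–Pearson lemma therefore bounds the conditional exclusion probability by that of $\{A_i>\pi-\delta\}$.

By the same monotonicity, the event $\{A_i>\pi-z'\}$ has at least the fraction $G(z')/\alpha=1-G(x)/\alpha$ of this conditional probability. By (14), $C$ excludes $\beta$ on that event. Now use (15) with $a^2\ge1+\rho_i^2$, and take expectations. ∎

## Appendix 5: Arbitrary true values

In this appendix, implied constants depend only on $\alpha$. Let $H$ be the height of the triangle over side $0$, and put $\mathcal D=\partial_1+\partial_2$. Then $\Delta=s_0H^2$ and $\mathcal D\Delta=s_0$, so $H^2\mathcal D\log\Delta=1$.

**Lemma 3.** *For all sufficiently large $k$, $H^2\mathcal DF\ge(k/4)F$ almost everywhere on $\mathcal S$.*

*Proof.* Work where $s_i$ is the largest coordinate. The function $F_i$ is locally Lipschitz there, by (10) and (16). I first show that
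$$H^2\mathcal DF_i\ge(k/3)F_i . \tag{18}$$

At an excluded triangle, $F_i=(1-\alpha)\int_{s_i}^\infty h\,d\tilde s_i$. We have $\mathcal Dh=(k/2-1)h/H^2$, and opening an obtuse angle decreases every height. So (18) holds for $k\ge6$.

At a retained triangle, put $u=\cos A_i$, so that $-\cos\gamma\le u\le\rho/2$. Since $\mathrm ER^2=1/(k+1)$, Chebyshev's inequality gives $\cos\gamma=O(k^{-1/2})$. We may thus assume $|u|\le1/2$. Write (16) as
$$F_i=\alpha NT(u)(1-\eta),\qquad \eta=\frac{G(x)}{\alpha T(u)} .$$
Because $s_1,s_2\ge H^2$, differentiating the law of cosines gives
$$0\le H^2\mathcal D\log(s_js_m)\le2,\qquad H^2|\mathcal Du|\le\rho+|u|,\qquad H^2|\mathcal D\log\rho|\le\tfrac12 .$$
Using (6) and $\Delta=s_js_m(1-u^2)$,
$$H^2\mathcal D\log\{NT(u)\}=\frac k2-\frac12H^2\mathcal D\log(s_js_m)-k\,\frac{\mu(u)-u}{1-u^2}\,H^2\mathcal Du .$$
Appendix 1 gives $0\le\mu(u)-u\le\mu_0+\cos\gamma$. So the right side is $k/2+O(\sqrt k)$.

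It remains to bound the contribution of $1-\eta$. Put $t=\sqrt k(\rho+|u|)$ and $\eta_*=1/\{(1+a^k)T(u)\}$. For some $\epsilon=\epsilon(\alpha)>0$,
$$\eta\le\eta_*\le e^{-\epsilon t}.$$
For $u\ge0$ this follows from (15), since $u\le\rho/2$. For $u<0$, use also that the density of $R$ is at least a constant times $\sqrt k$ on $[-\cos\gamma,0]$. Then $T(u)/T(\rho/2)\ge2T(u)\ge\exp(\epsilon'\sqrt k|u|)$ for some $\epsilon'>0$.

Since $\sin x\le\sin x'\le1/a$ and $a\le2$, we have $G'(x)\le4\sqrt k/(1+a^k)$. By (10), $|dx/d\log\rho|$ is at most $\tan y\le2\rho$ on the lower half of $\Gamma$. On the upper half, $\rho\ge1/2$, and (8) bounds it by $\tan z\le\sqrt k\le4\sqrt k\rho^2$.

Combining these bounds with (6) and $\mu(u)\le|u|+\mu_0$ gives $H^2|\mathcal D\eta|=O\{(t+t^2)\eta_*\}$. Hence
$$H^2|\mathcal D\log(1-\eta)|=O\Big(\frac{t+t^2}{e^{\epsilon t}-1}\Big)=O(1).$$
This proves (18) for large $k$.

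Finally, in (17) every height $\tilde H$ satisfies $\tilde H^2\le\frac43H^2$.

- If $i=0$, shortening the other two sides decreases the area, so $\tilde H\le H$.
- If $i=1$, then $H^2=s_2\sin^2A_1$ with $A_1\ge\pi/3$. When $A_1$ is obtuse, shortening the adjacent sides increases it, so $\tilde H\le H$. Otherwise $\tilde H^2\le s_2\le\frac43H^2$.
- The case $i=2$ is symmetric.

Write (17) as an integral of translates of $F_i$, differentiate, and apply (18). ∎

*Proof of Theorem 5.* If $\beta=0$, the $t$ test is exact. If $\sigma_i=0$ for $i=1$ or $2$, one side at vertex $i$ is fixed and the other is spherically distributed. Then (14) gives coverage exactly $1-\alpha$.

Otherwise, with $v_1=\sigma_1^2$ and $v_2=\sigma_2^2/\beta^2$, put
$$w_1=\frac1{2v_2},\qquad w_2=\frac1{2v_1},\qquad w_0=\frac{w_1w_2}{w_1+w_2},$$
$$Q=\frac{|w_2Y_1+w_1Y_2/\beta|^2}{w_1+w_2}=w_1s_1+w_2s_2-w_0s_0 .$$
Average the normal density over rotations of the centered sample space. The density of $s$ is then proportional to $h\,e^{-w_1s_1-w_2s_2}\chi(Q)$. Here $\chi$ is a power series with nonnegative coefficients, which depends on the true values. It and its derivatives grow at most exponentially in $\sqrt Q$.

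Put $\psi(Q)=e^{-Q}\chi'(Q)\ge0$. Integrating by parts as in Appendix 3, $\Pr(\beta\in C)-(1-\alpha)$ is a positive multiple of
$$\int F\,e^{-w_0s_0}\psi''(Q)\,ds\ \propto\ \int_0^\infty B(Q)\psi''(Q)\,dQ, \tag{19}$$
where $B(Q)$ is the integral of $Fe^{-w_0s_0}$ over $s_0$ and $s_1-s_2$, at fixed $Q$.

By homogeneity, $B(Q)/Q^{k+3}$ is the Laplace transform of a positive measure. It is therefore decreasing and log-convex, so
$$(\log B)'\le\frac{k+3}{Q},\qquad(\log B)''\ge-\frac{k+3}{Q^2}.$$

In these coordinates, $\partial_Q=\mathcal D/(w_1+w_2)$. Moreover, $Q/(w_1+w_2)$ is the squared distance from vertex $0$ to a point of the opposite side, so it is at least $H^2$. Lemma 3 thus gives $(\log B)'\ge k/(4Q)$. For $k\ge19$ large enough that the lemma applies,
$$\frac{B''}B\ge\frac{k^2/16-(k+3)}{Q^2}\ge0 .$$

The same bounds show that $B$ and $B'$ vanish at zero and grow at most polynomially. Two integrations by parts turn the last integral in (19) into $\int_0^\infty B''\psi\,dQ\ge0$. ∎
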